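# Observability of the Networked Competitive SIR Model at Positive Susceptible Levels: Two Viruses Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the infection levels of competing viruses in the discrete-time networked SIR model can be recovered when each node reports only a weighted sum of them. Zhang, Gracy, Başar, and Paré showed that distinct healing rates at each node suffice when nobody is susceptible. We keep this hypothesis on the healing rates and allow susceptible individuals. First, for two viruses, the outputs and susceptible levels determine the infection levels at all times $t\ge1$, on every network and from every initial state. A finite observation window suffices, but its worst-case length grows at least linearly with the number of nodes. Second, the conclusion fails for three viruses. For any distinct node-independent healing rates, equal measurement coefficients, and a sufficiently small sampling parameter, we construct a network with all infection rates positive that carries a continuum of small outbreaks. Their susceptible levels, recovered levels, and outputs agree exactly at every node and every time. With four or more viruses, any node-independent measurement coefficients are allowed. Finally, when susceptible levels are not measured, we give a two-virus counterexample with node-dependent healing rates.

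## I. Introduction

Competing strains of a pathogen often cause the same symptoms, so a count of symptomatic cases mixes their infection levels. One may hope to undo the mixing by watching the counts over time, because different strains clear at different speeds.

Zhang, Gracy, Başar, and Paré [1], [2] formulated this question for $m$ competing SIR viruses on a network, with known parameters and known susceptible levels. They proved that if the healing rates at each node are distinct, then $m$ consecutive outputs determine all infection levels, provided that every susceptible level is zero [1, Theorem 2]. In that regime there is no transmission and the nodes decouple. They left positive susceptible levels as an open problem.

Observability and identifiability of compartmental models are surveyed in [3], and observers for networked SIR epidemics are designed in [4]. Exact nonidentifiability of parameters has been shown for epidemics with group interactions [5], and network symmetry is a known obstacle to observing a network from some of its nodes [6]. Here all parameters are known and every node is measured. To our knowledge, it was not known whether distinct healing rates then suffice to separate every pair of outbreaks.

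We show that the answer depends on the number of viruses. A difference between two outbreaks can stay hidden only if the susceptible levels obey exact identities at every time. For two viruses, these identities are ruled out by number theory. For three, they can be met by a network whose susceptible levels are polynomials in one orbit of the logistic map.

Several of our tools are established ones. The arithmetic argument is in the spirit of Pólya [7], and the passage to a finite window follows Sontag [8]. The construction uses Darboux polynomials of maps [9], invariant polyhedral cones as in positive realization theory [10], and the encoding of a signed signal by two nonnegative ones [11]. One step is a resolvent argument of Gelfand–Hille type [12].

### A. Paper Contributions

All results assume the well-posedness conditions of [1] and distinct healing rates at each node.

1. For two viruses, outputs and susceptible levels always determine the infection levels from time $1$ on; see Theorem 1. The window needed on $n$ nodes can be of order at least $n$; see Proposition 1.
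2. For three or more viruses and a small sampling parameter, even an infinite record can fail to do so, on a complete graph with node-independent healing rates and measurement coefficients; see Theorem 2. For exactly three viruses, the measurement coefficients must be an affine function of the healing rates, for example constant.
3. Without measured susceptible levels, failure can occur for two viruses with node-dependent healing rates; see Theorem 3.

### B. Paper Outline

Section II gives the model and preliminaries. Section III treats two viruses. Section IV embeds a logistic orbit in an SIR network, and Section V builds the indistinguishable outbreaks. Section VI concludes.

### C. Notation

We write $[n]=\{1,\dots,n\}$. The shift $\sigma$ acts on sequences by $(\sigma u)[t]=u[t+1]$. The Euclidean norm is $\|\cdot\|$, and $\mathrm i$ is the imaginary unit. Polynomials are real unless stated otherwise. A polynomial $Q$ is *rising* if $Q(0)=0<Q'(0)$.

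## II. Background

### A. System Model

There are $n$ nodes and $m\ge2$ viruses. At node $i$, the fractions that are susceptible, infected by virus $k$, and recovered are $s_i$, $x_i^k$, and $r_i$. Given a sampling parameter $h>0$, infection rates $\beta_{ij}^k$, and healing rates $\gamma_i^k$, put

$$a_i^k=1-h\gamma_i^k,\qquad F_i^k=h\sum_{j}\beta_{ij}^kx_j^k .$$

The model of [1] is

$$\sigma s_i=s_i\Big(1-\sum_kF_i^k\Big),\qquad (\sigma-a_i^k)x_i^k=s_iF_i^k, \tag{1}$$

with $\sigma r_i=r_i+h\sum_k\gamma_i^kx_i^k$ and outputs $y_i=\sum_kc_i^kx_i^k$.

We call $F_i^k$ a *force* and $s_iF_i^k$ an *incidence*. The *weight* of the edge from $j$ to $i$ for virus $k$ is $h\beta_{ij}^k$. The *in-weight* of node $i$ is $h\sum_{k,j}\beta_{ij}^k$.

**Assumption 1.** At each node, the initial fractions are nonnegative and sum to one.

**Assumption 2.** We have $\beta_{ij}^k\ge0$, $\gamma_i^k>0$, $c_i^k\in(0,1]$, and $h\sum_k\gamma_i^k\le1$. Every in-weight is at most one.

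**Assumption 3.** At each node, $\gamma_i^1,\dots,\gamma_i^m$ are distinct.

These are the hypotheses of [1, Theorem 2], without the condition $s=0$. A *trajectory* always satisfies Assumption 1, and we specify it by $(s,x)$. When the healing rates do not depend on the node, we write them as $\gamma^k$, with extremes $\gamma_{\min}$ and $\gamma_{\max}$, and put $a_k=1-h\gamma^k$.

### B. Preliminaries

**Lemma 1** ([1, Lemma 1]). *Under Assumptions 1 and 2, the fractions at each node remain nonnegative and sum to one, and $s_i[t]$ is nonincreasing.*

**Lemma 2** (Roquette; see [13, Ch. 2]). *The group of units of a finitely generated subring of $\mathbb C$ is finitely generated.*

**Lemma 3** (see [14, Theorem 1.1]). *Let $U$ be a finitely generated subgroup of $\mathbb C^*$, and let $\kappa_1,\dots,\kappa_l\in\mathbb C^*$. The equation $\sum_j\kappa_ju_j=1$ has only finitely many solutions $u\in U^l$ for which no nonempty subsum vanishes.*

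### C. Problem Formulation

Under Assumptions 1–3, with all parameters known, we ask:

1. For which $m$ do the sequences $s$ and $y$ always determine the infection levels?
2. When they do, is a window of $m$ samples still enough?
3. Can the measurement of $s$ be dropped?

## III. Observability of Two Viruses

**Theorem 1.** *Let $m=2$ and let Assumptions 1–3 hold. Two trajectories with the same $s[t]$ and $y[t]$ for all $t\ge0$ have the same $x[t]$ for all $t\ge1$. They also have the same $x[0]$ if $c_i^2a_i^1\ne c_i^1a_i^2$ for every $i$. There is a number $T(n)$, depending only on $n$, such that agreement of $s$ and $y$ for $0\le t\le T(n)$ suffices.*

*Proof.* Let $(s,x)$ and $(s,\tilde x)$ be the trajectories. Since their outputs agree, there are sequences $u_i$ with

$$x_i^1-\tilde x_i^1=c_i^2u_i,\qquad x_i^2-\tilde x_i^2=-c_i^1u_i .$$

By (1), $\sum_k(\sigma-a_i^k)x_i^k=(1-\sigma)s_i$, and the same holds for $\tilde x$. Hence

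$$(c_i^2-c_i^1)\,\sigma u_i=(c_i^2a_i^1-c_i^1a_i^2)\,u_i .$$

If $c_i^1=c_i^2$, Assumption 3 gives $u_i\equiv0$. Otherwise $u_i[t]=\mu_i^tu_i[0]$, where

$$\mu_i=\frac{c_i^2a_i^1-c_i^1a_i^2}{c_i^2-c_i^1},\qquad \mu_i-a_i^1=\frac{c_i^1(a_i^1-a_i^2)}{c_i^2-c_i^1}\ne0 .$$

For the first two claims, it is enough to rule out a node with $\mu_iu_i[0]\ne0$. At such a node, the equation for virus 1 gives

$$c_i^2(\mu_i-a_i^1)u_i[0]\,\mu_i^t=s_i[t]\big(F_i^1[t]-\tilde F_i^1[t]\big)=s_i[t]\,h\sum_j\beta_{ij}^1c_j^2u_j[t]. \tag{2}$$

Divide by the left side and discard zero terms. This yields

$$\sum_{j\in J}\kappa_j\,s_i[t]\rho_j^t=1\qquad(t\ge1), \tag{3}$$

with nonzero constants $\kappa_j$ and $\rho_j=\mu_j/\mu_i$.

Consider the ring generated by the parameters, the initial states, and all $\kappa_j$ and $\rho_j^{\pm1}$. It contains every $s_i[t]$, because (1) is polynomial. By (3), $s_i[t]$ is a unit of this ring for $t\ge1$. By Lemma 2, the numbers $s_i[t]\rho_j^t$ therefore lie in one finitely generated group.

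For each $t$, choose a minimal set of terms in (3) with sum one. It has no vanishing subsum. By Lemma 3 and the pigeonhole principle, there are $j$ and $C\ne0$ such that $s_i[t]\rho_j^t=C$ for infinitely many $t$.

Since $r$ is bounded, all infection levels, and hence all forces, are summable over time. By (3), $s_i$ never vanishes. The product formula given by (1) then shows that $s_i[t]$ has a positive limit. Thus $|\rho_j|=1$, and $s_i[t]=|C|$ infinitely often. By monotonicity, $s_i$ is eventually a positive constant. All forces at node $i$ then eventually vanish on both trajectories, which contradicts (2).

Finally, for two arbitrary solutions of (1), the differences of their susceptible levels and outputs are polynomials in the parameters and the two initial states. By Hilbert's basis theorem, the ideal generated by these polynomials is generated by those with $t\le T(n)$, for some $T(n)$. ∎

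At $s=0$, two samples suffice on every network. The next result shows that no fixed number suffices in general.

**Proposition 1.** *Let $m=2$, and fix node-independent healing rates $\gamma^1\ne\gamma^2$ with $h(\gamma^1+\gamma^2)\le1/4$. For every $N\ge1$, there is a network on $4N+4$ nodes, with node-dependent measurement coefficients and satisfying Assumptions 2 and 3, that has two trajectories with equal $s[t]$ and $y[t]$ but different $x[t]$ at each $t=0,\dots,N$.*

*Proof.* Choose $\max_ka_k<\mu_1<\mu_2<1$ with $\mu_1>\mu_2^2$. Put $\rho_1=\mu_2/\mu_1$ and $\rho_2=\mu_1/\mu_2$, so that $\rho_i>\mu_i$. For small $\eta>0$, define

$$s_1[t]=(2+\eta\rho_1^t)^{-1},\qquad s_2[t]=(2-\eta\rho_2^t)^{-1}.$$

Put $c_i^k=\mu_i-a_k$ and $(\nu_i^1,\nu_i^2)=(c_i^2,-c_i^1)$.

Take four nodes $(i,\pm)$, $i\in\{1,2\}$, with measurement coefficients $c_i^k$. For virus $k$, give $(i,\pm)$ a loop of weight $2c_i^k$ and an incoming edge of weight $\eta c_i^k\nu_i^k/\nu_{3-i}^k>0$. This edge comes from $(2,\pm)$ if $i=1$, and from $(1,\mp)$ if $i=2$.

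The perturbation $e_{i,\pm}^k[t]=\pm\nu_i^k\mu_i^t$ changes the force at $(i,\pm)$ by $D_{i,\pm}^k=c_i^ke_{i,\pm}^k/s_i$. Consequently,

$$(\sigma-a_k)e_{i,\pm}^k=s_iD_{i,\pm}^k,\qquad \sum_kD_{i,\pm}^k=0,\qquad\sum_kc_i^ke_{i,\pm}^k=0. \tag{4}$$

It remains to produce the susceptible levels $s_i$ up to time $N$. For each fixed $t$,

$$f_i[t]:=1-s_i[t+1]/s_i[t]=2\eta\kappa_i\rho_i^t+O(\eta^2),\qquad \kappa_i=|\rho_i-1|/4 .$$

Start both viruses at level $\eta^2$ on the four nodes, and prescribe the force $f_i/2$ for each virus. Let $E_i^k$ be this force minus the contribution of the edges already defined. Then $E_i^k/\eta$ extends smoothly to $\eta=0$. Its value $\bar E_i^k$ there satisfies

$$\bar E_i^k[0]=\kappa_i,\qquad (\sigma-a_k)\bar E_i^k[t]=\kappa_i(\rho_i-\mu_i)\rho_i^t .$$

Hence $(\sigma-a_k)^l\bar E_i^k[0]>0$ for all $l\ge0$.

For each pair $(i,k)$, add a directed path $N\to\dots\to1$ whose node $1$ feeds both $(i,+)$ and $(i,-)$. All these edges have weight $1/8$ for virus $k$ and zero for the other virus. Path node $l$ has measurement coefficients one. It starts with susceptible level $1/2$ and with virus $k$ alone, at level $\eta\chi_l$.

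The scaled infection levels $\xi_l[t]=x_l^k[t]/\eta$ on the path are polynomials in $(\eta,\chi)$. At $\eta=0$ they satisfy $(\sigma-a_k)\xi_l=\xi_{l+1}/16$ for $l<N$. We need

$$\xi_1[t]/8=E_i^k[t]/\eta\qquad(0\le t<N).$$

At $\eta=0$ this is a nonsingular triangular system in $\chi$, with solution

$$\chi_l=8\cdot16^{l-1}(\sigma-a_k)^{l-1}\bar E_i^k[0]>0 .$$

The implicit function theorem gives a positive solution for small $\eta$. All in-weights are at most $3/4+O(\eta)$.

We have obtained a trajectory with the prescribed susceptible levels up to time $N$. Adding $\eta^2e[0]$ to its initial infection levels, and adjusting $r[0]$, preserves Assumption 1 and does not affect the paths. By (4) and induction, the new trajectory differs in $x$ by $\eta^2e[t]$ and has the same $s[t]$ and $y[t]$ for $t\le N$. ∎

## IV. Embedding a Logistic Orbit

Proposition 1 spends new nodes on each additional time step. To hide a difference forever, a finite network must generate the required forces at all times. This section constructs such networks. Healing rates are node-independent throughout.

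### A. Susceptible Profiles

For $0<\lambda\le1$, put

$$\varepsilon=1-\lambda,\qquad \varphi(z)=\lambda z-z^2 .$$

If $0<z[0]<\lambda<1$, the orbit $z[t+1]=\varphi(z[t])$ decreases to zero. We identify a polynomial $P$ with the sequence $P(z[t])$, so that $\sigma P=P\circ\varphi$.

**Definition 1.** A polynomial $p$ is *Darboux* if $p(0)=1$ and $p$ divides $\sigma p$. It is a *profile* if also $p'(0)>0$. For Darboux $p$, put $f_p=1-\sigma p/p$.

A node whose forces sum to $f_p$ can have any constant multiple of $p$ as its susceptible sequence. We have $\deg f_p\le\deg p$, $f_p(0)=0$, and $f_p'(0)=\varepsilon p'(0)$. Both classes in Definition 1 are closed under products and under $\sigma$.

For $\lambda<1$, the polynomial

$$v=1+z/\varepsilon$$

satisfies $\sigma v=(1-z)v$. Thus $v^j$ is a profile for $j\ge1$, with $f_{v^j}=1-(1-z)^j$. All these profiles vanish at $-\varepsilon$, so we need one more.

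**Lemma 4.** *For $\lambda\le1$ sufficiently close to $1$, there are Darboux polynomials $q$ and $p_0$ of degrees $2$ and $6$, with coefficients continuous in $\lambda$, such that $q'(0)=-1$ and $p_0'(0)>0$. If also $\lambda<1$ and $d\ge6$, then $p_0,v,\dots,v^d$ form a basis of the polynomials of degree at most $d$.*

*Proof.* Let $q=1-z+z^2/(1+\lambda)$. Its roots $\zeta_0,\bar\zeta_0$, with $\operatorname{Im}\zeta_0>0$, are exchanged by $\varphi$. Hence $q$ is Darboux. Using the principal square root, put

$$\zeta_1=\lambda-\bar\zeta_0,\qquad \zeta_2=\frac{\lambda-\sqrt{\lambda^2-4\zeta_1}}2,\qquad p_0=\prod_{l=0}^2\Big(1-\frac z{\zeta_l}\Big)\Big(1-\frac z{\bar\zeta_l}\Big).$$

Then $\varphi(\zeta_2)=\zeta_1$ and $\varphi(\zeta_1)=\zeta_0$.

At $\lambda=1$ we have $\zeta_0=1+\mathrm i$, $\zeta_1=\mathrm i$, and $1/\zeta_2=-\mathrm i(1-\zeta_2)$. The six roots are distinct, and

$$p_0'(0)=-1+2\operatorname{Im}\zeta_2=-1+\sqrt{(\sqrt{17}-1)/2}>0 .$$

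Both properties persist near $\lambda=1$. Since $\varphi$ maps the set of roots into itself, $p_0$ is Darboux.

The powers $v,\dots,v^d$ span the polynomials of degree at most $d$ that vanish at $-\varepsilon$. Since $p_0(-\varepsilon)\to1$ as $\lambda\to1$, the last claim follows. ∎

The *cost* of a finite expansion $P=\sum_l\theta_lp_l$ in profiles is $\sum_l|\theta_l|$. It is at least $|P(0)|$. The next lemma shows that this bound can be approached for every polynomial. This will let us work with nonnegative infection rates.

**Lemma 5.** *For every $\lambda<1$ sufficiently close to $1$, each polynomial $P$ has expansions in profiles with cost arbitrarily close to $|P(0)|$.*

*Proof. Step 1: four auxiliary functions.* At $\lambda=1$, induction gives

$$\sigma^lz=z-lz^2+(l^2-l)z^3+O(z^4).$$

Consider the six Darboux polynomials $\sigma^{jL}p$, where $p\in\{q,p_0\}$ and $j\in\{0,1,2\}$. Take the coefficients of $z,z^2,z^3$ in their logarithms and divide them by $1,L,L^2$, respectively. As $L\to\infty$, the resulting vectors tend to $p'(0)(1,-j,j^2)$.

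These limits consist of a positive and a negative multiple of each vector in a basis of $\mathbb R^3$. We can therefore fix $L$ so that zero is interior to the convex hull of the six coefficient vectors. By continuity, this convex hull contains a fixed ball about zero for all $\lambda$ near $1$.

Call the six polynomials $\pi_1,\dots,\pi_6$. Their logarithms are holomorphic and uniformly bounded on a fixed disk about zero. Hence there are four functions of the form $H=\sum_l\alpha_l\log\pi_l$, with $\alpha_l\ge0$, whose expansions are

$$\pm z^2+O(z^4),\qquad \pm z^3+O(z^4),$$

uniformly for $\lambda$ near $1$.

The functions $\cos2\vartheta$ and $\cos3\vartheta$ have no common zero. So there are $\varrho,c_0>0$, independent of $\lambda$, such that the logarithms are holomorphic for $|\zeta|<3\varrho$ and

$$\max_H\operatorname{Re}H(\zeta)\ge c_0|\zeta|^3\qquad(|\zeta|\le\varrho). \tag{5}$$

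Fix such a $\lambda<1$ with $2\varepsilon<\varrho$.

*Step 2: a Banach algebra.* For $P\in\mathbb C[z]$, let $\|P\|_*$ be the infimum of the costs of its expansions with complex coefficients. By Lemma 4, this is a finite seminorm. It is submultiplicative, and $\|P\|_*\ge|P(0)|$.

Factor out the null ideal and complete. This gives a commutative Banach algebra with identity, in which every profile has norm at most one. Since $z=\varepsilon(v-1)$, the spectrum of $z$ lies in $|\zeta|\le2\varepsilon$. The holomorphic functional calculus therefore defines $\log\pi_l(z)$ and $H(z)$.

For each of the four functions, $e^{\tau H(z)}$ is bounded over $\tau\ge0$. To see this, put $n_l=\lfloor\tau\alpha_l\rfloor$ and fix an integer $M$ with $Mp_0'(0)>\sum_l|\pi_l'(0)|$. Since $H'(0)=0$, the polynomial $p_0^M\prod_l\pi_l^{n_l}$ is a profile. The element $e^{\tau H(z)}$ is this profile times

$$\exp\Big(-M\log p_0+\sum_l(\tau\alpha_l-n_l)\log\pi_l\Big),$$

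which is bounded independently of $\tau$.

*Step 3: the element $z$ is zero.* Let $0<|\zeta|\le\varrho$, and choose $H$ attaining the maximum in (5). Then $H(\zeta)-H(z)$ has the inverse

$$\int_0^\infty e^{-\tau H(\zeta)}e^{\tau H(z)}\,d\tau ,$$

whose norm is $O(|\zeta|^{-3})$.

Write $H(\zeta)-H(w)=(\zeta-w)K_\zeta(w)$. The holomorphic functions $K_\zeta$ are uniformly bounded on $|w|=2\varrho$, so the elements $K_\zeta(z)$ are uniformly bounded. It follows that $\zeta-z$ is invertible and

$$\|(\zeta-z)^{-1}\|_*=O(|\zeta|^{-3}).$$

The spectrum of $z$ is thus $\{0\}$. Shrinking the circle in

$$z^3=\frac1{2\pi\mathrm i}\oint\zeta^3(\zeta-z)^{-1}d\zeta$$

gives $z^3=0$ in the algebra. Then $v^N=1+Nz/\varepsilon+\binom N2z^2/\varepsilon^2$. This sequence is bounded, which forces first $z^2=0$ and then $z=0$.

Since $P-P(0)v$ is a multiple of $z$, we obtain $\|P\|_*\le|P(0)|$. For real $P$, taking real parts of the coefficients does not increase the cost. ∎

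### B. An Invariant Cone

Call $\lambda<1$ *admissible* if Lemmas 4 and 5 apply and $\lambda^2>\max_ka_k$. Once $h$ and the healing rates are fixed, every $\lambda<1$ sufficiently close to $1$ is admissible. Put

$$b_k=\lambda-a_k\in(0,h\gamma^k).$$

Since $0<\lambda^2-a_k<b_k$, Lemma 5 gives a finite set $\mathcal P_0$ of profiles in which each $(\lambda-z)^2-a_k$ has an expansion of cost less than $b_k$. Take any $d\ge6$ that bounds the degrees in $\mathcal P_0$ and satisfies $\varepsilon^d<\min_kb_k$. For $R,\rho>0$, define

$$\mathcal P=\mathcal P_0\cup\{p_0,v,\dots,v^d\},\qquad G_j=R\rho^jz^j,\qquad \mathcal G=\{z\pm G_j:2\le j\le d\}.$$

By Lemma 4, the products $pg$, with $p\in\mathcal P$ and $g\in\mathcal G$, span the polynomials of degree at most $2d$ that vanish at zero.

Let $\mathcal C$ be the set of sums $Q=\sum_{p,g}\omega_{p,g}\,pg$ with all $\omega_{p,g}>0$. In any such sum,

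$$\sum_{p,g}\omega_{p,g}=Q'(0). \tag{6}$$

**Lemma 6.** *For admissible $\lambda$ and $d$ as above, there is $\rho>0$ with the following properties.*

1. *Each fixed rising polynomial of degree at most $2d$ belongs to $\mathcal C$ for all large $R$.*
2. *For all large $R$, we have $(\sigma-a_k)g\in\mathcal C$ for every $g\in\mathcal G$ and $k\in[m]$.*

*Proof.* 1) Any $\rho>0$ works here. Given $Q$, put $\kappa=Q'(0)/(|\mathcal P|(d-1))$. Then $Q-\kappa\sum_{p,j}pz$ is divisible by $z^2$. It therefore equals $\sum_{p,j}\theta_{p,j}\,pG_j$ with $\theta_{p,j}=O(1/R)$. Thus

$$Q=\sum_{p,j}p\,(\kappa z+\theta_{p,j}G_j).$$

Once $|\theta_{p,j}|<\kappa$, each bracket is a combination of $z+G_j$ and $z-G_j$ with positive coefficients.

2) Fix $k$. Put $P_2=(\lambda-z)^2-a_k$, $P_d=(-\varepsilon v)^d$, and $P_l=0$ for $2<l<d$. Each $P_l$ has an expansion in $\mathcal P$ of cost less than $b_k$. Define

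$$\tilde P_l=z\big((\lambda-z)^l-a_k-P_l\big).$$

Then $\tilde P_2=0$ and $\deg\tilde P_l\le d$; for $l=d$, the leading terms cancel. We have

$$(\sigma-a_k)G_l=P_lG_l+\rho\tilde P_lG_{l-1},$$

where the last term is absent for $l=2$.

Choose $\rho$ small enough for all $k$ and $l$. Then

$$(\sigma-a_k)G_l=\sum_{p,j}\theta_{p,j}\,pG_j,\qquad \sum_{p,j}|\theta_{p,j}|<b_k,$$

with coefficients independent of $R$. Consequently,

$$(\sigma-a_k)(z\pm G_l)=\sum_{p,j}|\theta_{p,j}|\,p\,\big(z\pm\operatorname{sgn}(\theta_{p,j})G_j\big)+Q,$$

where $Q=(\sigma-a_k)z-\sum_{p,j}|\theta_{p,j}|\,pz$. This polynomial is independent of $R$. It is rising because $Q'(0)=b_k-\sum|\theta_{p,j}|>0$. Apply part 1. ∎

### C. Completing a Block to a Network

A *block* is a finite set $\mathcal H$ of nodes with internal edge weights $A_{ij}^k\ge0$ and in-weights at most $1/2$. A *block trajectory driven by* sequences $E_i^k$ is a solution of (1) on $\mathcal H$, satisfying Assumption 1, with forces

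$$F_i^k=\sum_{j\in\mathcal H}A_{ij}^kx_j^k+E_i^k .$$

**Proposition 2.** *Let $\bar s\in(0,1)$, let $h\le\bar s/(4m\gamma_{\max})$, and let $\lambda$ be admissible. Fix a block $\mathcal H$, rising polynomials $P_i^k$, and polynomials $J^k$ with $J^k(0)=0$. There is $\delta\in(0,\lambda)$ with the following property.*

*Choose $z[0]$ and all $E_i^k[0]$ in $(0,\delta)$, define $E_i^k$ by $(\sigma-a_k)E_i^k=P_i^k$, and choose numbers $X^k\ge0$. Then there is a finite network whose node set contains $\mathcal H$, with the given healing rates, all infection rates positive, and all in-weights below one. There are also sequences $(s_j,x_j)$ for $j\notin\mathcal H$, with $s_j[t]\to\bar s$. Every block trajectory driven by $E$ that satisfies*

$$\sum_{i\in\mathcal H}x_i^k[0]=X^k,\qquad \sum_{i\in\mathcal H}s_iF_i^k=J^k\qquad(k\in[m]) \tag{7}$$

*forms, together with these same sequences, a trajectory of the network.*

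*Proof.* Choose $d$ as in Section IV-B, and so large that all $P_i^k$ and $J^k$ have degree at most $2d$, that $f_p'(0)\le d$ for all $p\in\mathcal P$, and that

$$\frac{2m}{\bar sd}\sum_k(P_i^k)'(0)<\frac12\qquad(i\in\mathcal H). \tag{8}$$

This is possible because $f_{v^j}'(0)=j$. Fix $\rho$ from Lemma 6 and $\eta>0$ with $3\eta\le\min_{p\in\mathcal P}f_p'(0)$. We take $R$ large enough for the finitely many requirements below.

*Step 1: nodes.* For each virus $k$, we use two kinds of node, with prescribed susceptible sequences and forces.

- A *relay* of type $(p,g)\in\mathcal P\times\mathcal G$ has susceptible sequence $\bar sp$. Its force is $\eta g$ for virus $k$, and $(f_p-\eta g)/(m-1)$ for each other virus.
- A *driver* has susceptible sequence $\bar sv^d$ and force $f_{v^d}/m$ for every virus.

Both satisfy the first equation of (1).

The *signals* of virus $k$ are $z$, the members of $\mathcal G$, and the sequences $E_i^k$. For each signal $\psi$, create a new group $\mathcal N_{k,\psi}$ containing one relay of every type. If $\psi$ is $z$ or some $E_i^k$, add a driver.

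We claim that there are $\omega_j>0$ with

$$\sum_{j\in\mathcal N_{k,\psi}}\omega_js_jF_j^k=Q_\psi:=(\sigma-a_k)\psi , \tag{9}$$

whose sum $\Omega_{k,\psi}$ satisfies

$$\Omega_{k,g}=\frac{b_k}{\bar s\eta}\quad(g\in\mathcal G),\qquad \Omega_{k,\psi}\le\frac{2mQ_\psi'(0)}{\bar sd}\quad(\psi=z\text{ or }E_i^k). \tag{10}$$

A relay has incidence $\bar s\eta\,pg$ for virus $k$, so the first case follows from Lemma 6(2) and (6). In the second case, $Q_\psi$ is rising and independent of $R$. The driver's incidence has degree $2d$ and derivative $\bar sd/m$ at zero. Give it a coefficient slightly below $mQ_\psi'(0)/(\bar sd)$. The remainder is rising, with derivative at zero as small as we wish. Lemma 6(1) and (6) then give the claim.

*Step 2: forces are nonnegative combinations of signals.* Write $f_p=f_p'(0)z+\sum_j\theta_jG_j$. For large $R$, we have $\sum_j|\theta_j|\le\eta$. Use the identities

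$$\theta_jG_j=|\theta_j|\big(z+\operatorname{sgn}(\theta_j)G_j\big)-|\theta_j|z,\qquad -(z\pm G_j)=(z\mp G_j)-2z .$$

They express $f_p$ and $f_p-\eta g$ as nonzero nonnegative combinations of $z$ and $\mathcal G$. The coefficient of $z$ is at most $d$, and the other coefficients sum to at most $2\eta$. So every prescribed force is a nonzero nonnegative combination of signals of its own virus.

*Step 3: edges.* Put $I^k=J^k+\sum_{j\notin\mathcal H}s_jF_j^k$. This polynomial vanishes at zero and has degree at most $2d$. It thus lies in the span of the relay incidences of each group $\mathcal N_{k,\psi}$.

For small $\kappa\ge0$, we can therefore choose positive numbers $\omega_j(\kappa)=\omega_j+O(\kappa)$ such that

$$\sum_{j\in\mathcal N_{k,\psi}}\omega_j(\kappa)s_jF_j^k+\kappa I^k=Q_\psi . \tag{11}$$

Define the linear forms

$$\ell_{k,\psi}(x)=\sum_{j\in\mathcal N_{k,\psi}}\omega_j(\kappa)x_j^k+\kappa\sum_{\text{all }j}x_j^k .$$

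In each force, replace every signal $\psi$ of virus $k$ by $\ell_{k,\psi}(x)$. This includes the term $E_i^k$ at a block node. The resulting linear forms define the edge weights, which are all positive when $\kappa>0$.

Let $b=\max_kb_k$. At $\kappa=0$, Step 2 and (10) bound the in-weight of each new node by

$$d\cdot\frac{2mb}{\bar sd}+3\eta\cdot\frac b{\bar s\eta}=\frac{(2m+3)b}{\bar s}<1 .$$

Block nodes have in-weight below one by (8) and (10). These strict inequalities persist for small $\kappa$.

*Step 4: initial state.* Start all nodes of $\mathcal N_{k,\psi}$ with virus $k$ alone, at a common level $\chi_{k,\psi}$. We require $\ell_{k,\psi}(x[0])=\psi[0]$, where the block contributes $\kappa X^k$.

At $\kappa=0$, this linear system is diagonal, with solution $\chi_{k,\psi}=\psi[0]/\Omega_{k,\psi}$. Choose $\delta$ so small that, for all permitted $z[0]$ and $E[0]$, each new node has $s_j[0]>0$, $\chi_{k,\psi}>0$, and $s_j[0]+\chi_{k,\psi}<1$. Given $z[0]$, $E[0]$, and $X$, fix $\kappa>0$ small enough to preserve solvability and all the strict inequalities.

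*Step 5: verification.* Outside $\mathcal H$, define $x_j^k$ by the second equation of (1) with the prescribed forces. Adjoin any block trajectory driven by $E$ that satisfies (7). By (11),

$$(\sigma-a_k)\,\ell_{k,\psi}(x)=Q_\psi=(\sigma-a_k)\psi .$$

The initial values agree, so $\ell_{k,\psi}(x[t])=\psi[t]$ for all $t$. The forces generated by the network are therefore the prescribed ones, and (1) holds at every node. ∎

## V. Indistinguishable Outbreaks

We now state the main result.

**Theorem 2.** *Let $m\ge3$. Fix distinct positive healing rates $\gamma^k$ and measurement coefficients $c^k\in(0,1]$, to be used at every node. Suppose that $\nu\in\mathbb R^m\setminus\{0\}$ satisfies*

$$\sum_k\nu^k=\sum_k\gamma^k\nu^k=\sum_kc^k\nu^k=0. \tag{12}$$

*Let $\bar s\in(0,1)$, $0<\alpha\le\gamma_{\min}$, and $0<h\le\alpha\bar s/(4m\gamma_{\max}^2)$. Then there is a finite network satisfying Assumptions 2 and 3, with every $\beta_{ij}^k>0$, that has two trajectories $(s,x)$ and $(s,\tilde x)$ with the following properties.*

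1. *They have the same $s_i[t]$, $r_i[t]$, and $y_i[t]$ for every node $i$ and every $t\ge0$, and $s_i[t]\to\bar s$. Every convex combination of them is a trajectory with these same data.*
2. *For some $C>0$, we have $\|x[t]-\tilde x[t]\|\ge C(1-h\alpha)^t$ for all $t\ge0$.*
3. *At some node at time $0$, the first carries exactly the viruses with $\nu^k>0$, and the second exactly those with $\nu^k<0$.*

Such a vector $\nu$ always exists when $m\ge4$. For $m=3$, it exists exactly when $c^k$ is an affine function of $\gamma^k$.

*Proof.* Put $\mu=1-h\alpha$ and $K=\gamma_{\max}/\alpha$. Since $\mu-a_k=h(\gamma^k-\alpha)$,

$$0\le(\mu-a_k)(1+1/K)<1-a_k . \tag{13}$$

We use the seven profiles $p_0$ and $p_j=v^j$, $1\le j\le6$. Write $f_j=f_{p_j}$, and put $w_0=1$ and $w_j=K$ for $j\ge1$.

*Step 1: expansions.* By Lemma 4, there are numbers $W_{ij}^k$ such that

$$\mu(1-f_i)-a_k=\sum_{j=0}^6W_{ij}^k\,p_j\qquad(0\le i\le6). \tag{14}$$

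Let $\varepsilon\to0$ with $h$ fixed. The coefficients of $p_0$ and of the left side stay bounded. Expanding (14) about $z=-\varepsilon$, and using $p_j=\varepsilon^{-j}(z+\varepsilon)^j$ for $j\ge1$, gives

$$W_{i0}^k=\mu-a_k+O(\varepsilon),\qquad W_{ij}^k=O(\varepsilon^j)\quad(j\ge1).$$

Since $f_0'(0)=O(\varepsilon)$, the linear term for $i=0$ gives

$$W_{01}^k=-\varepsilon(\mu-a_k)p_0'(0)+O(\varepsilon^2).$$

Define $A_{ij}^k=w_i|W_{ij}^k|/(\bar sw_j)$. For small $\varepsilon$, we claim that

$$\sum_{k,j}A_{ij}^k\le\frac12,\qquad \bar s\sum_jA_{ij}^k\,p_j'(0)<b_k\,p_i'(0). \tag{15}$$

The first sum is at most $Kmh\gamma_{\max}/\bar s+O(\varepsilon)\le1/4+O(\varepsilon)$.

For the second inequality, recall that $p_j'(0)=j/\varepsilon$ for $j\ge1$. If $i\ge1$, the left side is bounded and the right side tends to infinity. If $i=0$, the two sides are

$$(\mu-a_k)(1+1/K)\,p_0'(0)+O(\varepsilon)\quad\text{and}\quad(1-a_k)\,p_0'(0)+O(\varepsilon).$$

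As $p_0'(0)$ has a positive limit, (13) proves the claim. Fix an admissible $\lambda$ for which (15) holds.

*Step 2: the block.* Take fourteen nodes $(i,\pm)$, $0\le i\le6$. For each $k$ and $j$, give $(i,\pm)$ an incoming edge of weight $A_{ij}^k$. It comes from $(j,\pm)$ if $W_{ij}^k\ge0$, and from $(j,\mp)$ otherwise. Put

$$P_i^k=\frac1m\Big((\sigma-a_k)f_i-\bar s\sum_jA_{ij}^k\,p_jf_j\Big),\qquad J^k=\frac{2\bar s}m\sum_ip_if_i ,$$

and use $P_i^k$ at both $(i,+)$ and $(i,-)$. Since $f_i'(0)=\varepsilon p_i'(0)$, each $P_i^k$ is rising by (15).

Let $\delta$ be given by Proposition 2. Choose $z[0]\in(0,\delta)$ so small that, for all $i$,

$$p_i\ge1\text{ on }[0,z[0]],\qquad \bar sp_i(z[0])<1,\qquad 0<f_i(z[0])<\delta .$$

For $u>0$, define

$$e_i^k[t]=u\,\nu^kw_i\,\mu^t\,p_i(z[t]).$$

Define $\bar x_i^k$ and $E_i^k$ by

$$\bar x_i^k[0]=|e_i^k[0]|,\qquad(\sigma-a_k)\bar x_i^k=\frac{\bar sp_if_i}m,\qquad E_i^k=\frac{f_i}m-\sum_jA_{ij}^k\bar x_j^k .$$

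Then $(\sigma-a_k)E_i^k=P_i^k$. Fix $u$ so small that $E_i^k[0]\in(0,\delta)$ and $\bar sp_i(z[0])+2\sum_k|e_i^k[0]|\le1$ for all $i$ and $k$.

*Step 3: a segment of trajectories.* For $\theta\in[-1,1]$, set

$$s_{i,\pm}=\bar sp_i,\qquad x_{i,\pm}^k=\bar x_i^k\pm\theta e_i^k . \tag{16}$$

The initial state satisfies Assumption 1. The force of virus $k$ at $(i,\pm)$ is $f_i/m\pm\theta D_i^k$, where by (14),

$$D_i^k=\sum_j\frac{w_iW_{ij}^k}{\bar sw_j}\,e_j^k=\frac{u\,\nu^kw_i\,\mu^t}{\bar s}\big(\mu(1-f_i)-a_k\big).$$

The first two equalities in (12) give $\sum_kD_i^k=0$. Thus the forces sum to $f_i$, and the first equation of (1) holds. Since $\sigma p_i=(1-f_i)p_i$, we also have $(\sigma-a_k)e_i^k=\bar sp_iD_i^k$, which gives the second equation. So (16) is a block trajectory driven by $E$.

The terms containing $\theta$ cancel within each pair $(i,\pm)$. Hence (7) holds for every $\theta$, with $X^k=2\sum_i\bar x_i^k[0]$. Proposition 2 extends all these block trajectories to one network, in which they coincide outside the block.

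By (12), $\sum_ke_i^k=\sum_kc^ke_i^k=0$. Thus $r$ and $y$ do not depend on $\theta$. Take $\theta=1$ and $\theta=-1$ as the two trajectories, which gives property 1. Property 2 follows from $|e_0^k[t]|\ge u|\nu^k|\mu^t$. Property 3 holds at node $(0,+)$. ∎

**Remark 1.** Take $m=3$, equal measurement coefficients, and $\gamma^1<\gamma^2<\gamma^3$. Then $\nu$ has alternating signs. At one node, the first outbreak may start with viruses 1 and 3 alone, and the second with virus 2 alone. The complete record of $s$, $r$, and $y$ cannot tell which occurred.

**Remark 2.** Any estimator based on these data gives the same answer on both trajectories, even if it uses future data. On one of them, its error is therefore at least $\tfrac C2(1-h\alpha)^t$ for infinitely many $t$. This is compatible with asymptotic convergence of the error, as studied in [1], because the infections themselves die out.

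**Remark 3.** The initial states in Theorem 2 are necessarily exceptional. The determinant of the $m$-step observability matrix is a polynomial in the initial state, and it is nonzero at $s=0$ by [1, Theorem 2]. It therefore vanishes only on a set of measure zero. Theorem 2 shows that this set can contain states that no longer window resolves.

So far the susceptible levels have been measured. Without them, two viruses are enough for a counterexample.

**Theorem 3.** *There is a two-virus network satisfying Assumptions 2 and 3, with all $c_i^k=1$ and node-dependent healing rates, that has a continuum of trajectories with the same $y[t]$ for all $t\ge0$. On one of them, a certain node never carries virus 1. On another, that node initially carries virus 1 alone.*

*Proof.* Fix $\gamma^1\ne\gamma^2$, $\bar s=1/2$, $h\le1/(16\gamma_{\max})$, and an admissible $\lambda$ with $\varepsilon\le1/3$. Put $\hat a_1=1-2\varepsilon$, $\hat a_2=1-\varepsilon/2$, and $\Delta=\hat a_2-\hat a_1$. Define

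$$\Phi^1=\frac{(1-z)\varphi(z)-\hat a_1z}{\Delta},\qquad\Phi^2=z-\Phi^1 .$$

These polynomials are rising, with derivatives $2/3$ and $1/3$ at zero, and they sum to $f_v$.

Apply Proposition 2 to a single node with no internal edge, taking

$$E^k=\Phi^k,\qquad P^k=(\sigma-a_k)\Phi^k,\qquad J^k=v\Phi^k/2,\qquad X^k=0 .$$

For small $z[0]$, we obtain a trajectory on which this node has susceptible sequence $v/2$ and forces $\Phi^k$.

Add one more node with the same incoming weights, no outgoing edges, and healing rates $(1-\hat a_k)/h$. Its forces are also $\Phi^k$. Put $B=v(z[0])z[0]/(2\Delta)$. For $\theta\in[0,1/2]$, give it the sequences

$$s=\theta v,\qquad x^1=\frac{\theta vz}\Delta,\qquad x^2=B\hat a_2^{\,t}-\frac{\theta vz}\Delta .$$

Since $\sigma(vz)=v(1-z)\varphi$, these satisfy (1). Assumption 1 holds for small $z[0]$. The output at the new node is $B\hat a_2^{\,t}$ for every $\theta$, and the other nodes are unaffected. The two stated trajectories are $\theta=0$ and $\theta=1/2$. ∎

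## VI. Conclusion

With distinct healing rates at each node, two is the largest number of viruses for which susceptible levels and aggregated outputs always determine the infection levels from time $1$ on. Even then, the observation window cannot be bounded independently of the network size. With outputs alone, the largest such number is one, where $x_i=y_i/c_i$.

Our counterexamples use specially chosen directed weights and small outbreaks, and we have not estimated their number of nodes. The smallest network for Theorem 2 and the true growth of $T(n)$ remain open. So do the cases of symmetric weights, continuous time, and three viruses whose measurement coefficients are not affine in the healing rates.
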